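# Optimal Estimation of Balance in Signed Networks with Rare Negative Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural balance in a signed network is usually measured by counting triangles. We determine how far this method can be improved under the sparse signed graphon model of Chen, Wang and Tang, for graphons bounded above and away from zero. The network has $n$ nodes, edge density of known order $\rho\ge 1/n$, and a fraction of negative edges of known order $s$. We obtain the minimax risk, up to constant factors, for the proportion of balanced triangles and for the proportion of each triangle type.

When negative edges are rare, counting can be polynomially suboptimal. The proportion of unbalanced triangles can be estimated with vanishing relative error if and only if the expected degree and the expected number of negative edges both diverge. This includes networks that, with high probability, contain no unbalanced triangle.

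We also locate the point at which counting stops being optimal. Suppose that $\rho,s\to0$ and $n\rho\to\infty$. If $n^2\rho^2s\to\infty$, the ratio of triangle counts is locally asymptotically minimax with the exact constant. When $n\rho^2\to0$, this condition is also necessary.

## 1 Introduction

### 1.1 Motivation and Overview

Signed networks record both friendly and hostile relations. Balance theory predicts that few of their triangles have an odd number of negative edges. Chen, Wang and Tang (2024), abbreviated CWT below, made this prediction a nonparametric inference problem. They introduced a sparse signed graphon model, defined the population proportion $w_n$ of balanced triangles, and built confidence intervals around the observed proportion $\widehat w_n$. Their conditions require the relevant triangles to be plentiful.

Negative edges are typically a minority, so the model has a parameter $s$ for their prevalence in addition to the density $\rho$. The number of unbalanced triangles is of order $n^3\rho^3s$, which can be small even in a network with many negative edges. We ask whether this number limits every method, or only methods that count triangles.

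Write $d=n\rho$ and $m=n\rho s$ for the orders of a node's degree and negative degree. For $d\ge1$ and graphons bounded above and below, we show that the minimax relative mean squared error for $1-w_n$ has order
$$
\min\Big\{1,\ \frac1n+\frac1{nm}+\frac1{d+md^2}\Big\}.
$$
Counting incurs $1/(md^2)$ in place of the last term. The two expressions separate at $md\asymp1$, where the network still has about $d$ unbalanced triangles. Below this point it can be better to take each path formed by a negative and a positive edge, and to close it with an estimated edge probability instead of an observed edge. Above this point, when $\rho,s\to0$, no estimator improves on $\widehat w_n$ even by a constant factor, uniformly over any neighborhood of any graphon.

### 1.2 Related Works

CWT extend the theory of network moments (Bickel, Chen and Levina, 2011; Zhang and Xia, 2022) to signed networks, and Shang, Zhang and Tang (2026) treat dynamic signed networks. Counts with several edge types are studied by Bhattacharya et al. (2025) and Sawaya and Olhede (2026). These works describe the behavior of count statistics, whereas we compare all estimators.

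Minimax results are available for estimating a whole sparse graphon (Klopp, Tsybakov and Verzelen, 2017). Feng et al. (2026) prove that a ratio of subgraph counts is rate optimal in the $\beta$-model. We are not aware of earlier minimax bounds for $w_n$ with rare negative edges.

Our estimator uses singular value thresholding (Chatterjee, 2015) and the regularization theorem of Le, Levina and Vershynin (2017). Levin and Levina (2019) earlier substituted spectral estimates into subgraph densities, under a low-rank model. We assume neither low rank nor smoothness.

Our lower bounds use high-dimensional latent geometry, in the spirit of Bubeck et al. (2016). The closest argument is that of Mao, Wu and Xu (2026), who combine the chain rule for relative entropy with posterior bounds to compare a geometric graph with an Erdős–Rényi graph. Here both hypotheses carry the same geometry and only the signs differ. We control the posterior by applying information percolation (Abbe and Boix-Adserà, 2018; Polyanskiy and Wu, 2018) to one latent coordinate at a time. With a single coordinate, our examples are signed block models below the reconstruction threshold (Mossel, Neeman and Sly, 2015).

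**Notation.** We write $a\preceq b$ if $a\le Cb$, and $a\asymp b$ if also $b\preceq a$. Unless stated otherwise, constants depend only on the number $\kappa$ fixed below. We write $a\sim b$ if $a/b\to1$, and $a\wedge b=\min(a,b)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. To *clip* a number to an interval is to take the nearest point of the interval. For a pair $e=\{i,j\}$, we abbreviate $F(X_i,X_j)$ to $F_e$ or $F_{ij}$.

## 2 Methodology

### 2.1 Model and Population Parameters

Fix $\kappa\in(0,1/8]$. Let $\mathcal P$ be the class of pairs $(F,G)$ of symmetric measurable functions from $[0,1]^2$ to $[\kappa,1]$. This is Condition (a) of CWT. Throughout,
$$
n\ge3,\qquad 1/n\le\rho\le1/2,\qquad 0<s\le1/2,\qquad d=n\rho,\qquad m=n\rho s .
$$

**Definition 2.1 (signed graphon model of CWT).** Let $X_1,\dots,X_n$ be independent and uniform on $[0,1]$. Given $X=(X_i)$, the variables $A_e\in\{-1,0,1\}$ are independent over pairs $e$, with
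$$
\mathrm{pr}(A_e\ne0\mid X)=\rho F_e,\qquad \mathrm{pr}(A_e=-1\mid A_e\ne0,X)=sG_e .
$$

Any standard probability space may serve as the latent space, because its law is the image of the uniform law under a measurable map.

A triangle has *type* $t\in\{1,2,3,4\}$ if it has $t-1$ negative edges. Let $w_{n,t}$ be the probability that three nodes form a type-$t$ triangle, given that they form a triangle. The balanced proportion is $w_n=w_{n,1}+w_{n,3}$.

Put $\langle f,g,h\rangle=\mathbb E(f_{12}g_{23}h_{31})$, $F^-=FG$, $F^+=F(1-sG)$ and $D=\langle F,F,F\rangle$. Then
$$
w_{n,t}=\binom3{t-1}s^{t-1}\frac{\vartheta_t}{D}\asymp s^{t-1}\qquad(t=2,3,4),\tag{1}
$$
where $\vartheta_2=\langle F^-,F^+,F^+\rangle$, $\vartheta_3=\langle F^-,F^-,F^+\rangle$ and $\vartheta_4=\langle F^-,F^-,F^-\rangle$.

The *count ratios* $\widehat w_{n,t}$ and $\widehat w_n$ of CWT are the corresponding proportions among observed triangles. If there is no triangle, we set $\widehat w_n=\widehat w_{n,1}=1$ and the other ratios to zero.

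### 2.2 Estimation Procedure

The procedure uses $\rho$, $s$ and $\kappa$. Take disjoint node sets $I_1,I_2,I_3$ of size $N=\lfloor n/3\rfloor$. For a given type, list its three signs with the negative ones first. Let $B_1,B_2,B_3$ be the indicator matrices of edges with these signs on $I_1\times I_2$, $I_2\times I_3$ and $I_3\times I_1$. Set $p_j=\rho s$ if the $j$th sign is negative and $p_j=\rho$ otherwise. Define
$$
\widetilde\vartheta=\frac{\operatorname{tr}(B_1B_2\widehat\Pi)}{N^3p_1p_2p_3},\quad\text{clipped to }[0,1].\tag{2}
$$
The *raw* version takes $\widehat\Pi=B_3$. When the third sign is positive, the *denoised* version obtains $\widehat\Pi$ in two steps.

1. Set to zero every row and column of $B_3$ whose sum exceeds $2d$, and call the result $B_3'$.
2. Soft-threshold the singular values of $B_3'$ at the smallest nonnegative level for which the Frobenius norm is at most $N\rho$.

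We use the denoised version for $\vartheta_2$ when $md\le1$, and for $\vartheta_3$ when $m\le1$. In all other cases we use the raw version. We estimate $D$ by the raw version applied to edges of either sign, with all $p_j=\rho$, clipped to $[\kappa^3,1]$.

Substitution in (1) gives $\widetilde w_{n,t}$ for $t=2,3,4$. Finally, $\widetilde w_n=1-\widetilde w_{n,2}-\widetilde w_{n,4}$ and $\widetilde w_{n,1}=\widetilde w_n-\widetilde w_{n,3}$.

## 3 Theoretical Results

For a parameter $w$, let $\mathcal R(w)=\inf_{\check w}\sup_{\mathcal P}\mathbb E(\check w-w)^2$. The infimum is over all estimators, which may depend on $\rho$, $s$ and $\kappa$. Define
$$
r_2^2=1\wedge\Big\{\frac1n+\frac1{nm}+\frac1{d(1+md)}\Big\},\quad
r_3^2=1\wedge\Big\{\frac1n+\frac1{nm^2}+\frac1{d(1+m^2)}\Big\},\quad
r_4^2=1\wedge\Big\{\frac1n+\frac1{m^3}\Big\}.
$$

**Theorem 3.1.** *For all $n\ge3$, $1/n\le\rho\le1/2$ and $0<s\le1/2$,*
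$$
\mathcal R(w_{n,t})\asymp s^{2(t-1)}r_t^2\quad(t=2,3,4),\qquad
\mathcal R(w_n)\asymp\mathcal R(w_{n,1})\asymp s^2r_2^2 .
$$
*The estimators of Section 2.2 attain these rates. For each parameter, the smallest worst-case expected length of an interval with coverage at least $0.95$ on $\mathcal P$ has order $\mathcal R^{1/2}$.*

By (1), $r_t$ is the optimal relative error for $w_{n,t}$, and $r_2$ is the optimal relative error for $1-w_n$. The next statements follow directly from the formulas.

**Corollary 3.2.** *In the setting of Theorem 3.1, as $n\to\infty$:*

1. *$r_2\to0$ if and only if $d\to\infty$ and $nm\to\infty$.*
2. *$r_3\to0$ if and only if $d\to\infty$ and $nm^2\to\infty$.*
3. *$r_4\to0$ if and only if $m\to\infty$.*
4. *$r_3=O(n^{-1/2})$ if and only if $n^2\rho^3s^2$ is bounded away from zero.*

CWT assume $\rho^3s^2\succeq n^{-2}\log^8n$. By part 4, this is the exact condition for root-$n$ relative accuracy for type 3, apart from the logarithm. Parts 1 and 2 show that consistency needs much less. In particular, it does not require the numbers of type-2 and type-3 triangles, of orders $md^2$ and $m^2d$, to diverge. The count ratios do depend on these numbers.

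**Proposition 3.3.** *If $(F,G)\in\mathcal P$ are constant, then $\mathbb E(\widehat w_{n,t}-w_{n,t})^2\succeq s^{t-1}/d^3$ for $t=2,3,4$, and $\mathbb E(\widehat w_n-w_n)^2\succeq s/d^3$.*

Hence, when $md\le1$, the worst-case risk of $\widehat w_n$ divided by the minimax risk is at least a constant times $\min\{n/d^2,\,1/(md)\}$.

We next turn to exact constants. Put $u=1-w_n$. Let $\phi(x_1,x_2,x_3)$ be the probability that a triangle with these latent positions is unbalanced, and define
$$
H(x,y)=\int F(x,z)F(y,z)\,dz,\qquad
q(x)=D^{-1}\,\mathbb E\{F_{12}F_{23}F_{31}(\phi-u)\mid X_1=x\}.
$$
The variance contributions of nodes, edges and triangles are
$$
v_1^2=\frac9n\int q^2,\qquad v_2^2=\frac{18s}{D^2nd}\iint FGH^2,\qquad v_3^2=\frac{18s}{D^2d^3}\iint FGH .
$$
Set $v^2=v_1^2+v_2^2+v_3^2$, which depends on $n$ and on $(F,G)$.

For $(F_0,G_0)\in\mathcal P$ and $\delta>0$, the *$\delta$-neighborhood* of $(F_0,G_0)$ consists of all $(F,G)\in\mathcal P$ for which
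$$
\mathbb E|F(X_1,X_2)-F_0(X_1',X_2')|+\mathbb E|G(X_1,X_2)-G_0(X_1',X_2')|<\delta ,
$$
where $(X_1,X_1')$ and $(X_2,X_2')$ are independent copies of some coupling of two uniform variables.

**Theorem 3.4.** *Suppose that $\rho\to0$, $s\to0$ and $d\to\infty$.*

*(a) The count ratio satisfies*
$$
\limsup_n\ \sup_{\mathcal P}\ \mathbb E(\widehat w_n-w_n)^2/v^2\le1 .
$$

*(b) If $md\to\infty$, then for every fixed neighborhood $\mathcal U$ of every pair in $\mathcal P$,*
$$
\lim_n\ \inf_{\check w}\ \sup_{\mathcal U}\ \mathbb E(\check w-w_n)^2/v^2=1 .
$$

*(c) If $md=O(1)$ and $n\rho^2\to0$, then the supremum in (a) tends to $1$, whereas*
$$
\limsup_n\ \inf_{\check w}\ \sup_{\mathcal P}\ \mathbb E(\check w-w_n)^2/v^2<1 .
$$
*If also $md\to0$, this limit is zero.*

Thus, under the assumptions of the theorem and $n\rho^2\to0$, the count ratio is asymptotically minimax for the normalized loss if and only if $md=n^2\rho^2s\to\infty$.

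**Remark 3.5.** Our $q$ equals $-q_1$ in the notation of CWT. Since $\phi$ and $u$ lie in $[0,3s]$, we have $|q|\le3s/\kappa^3$. Their non-degeneracy Condition (b), as stated, therefore fails whenever $s\to0$. Theorem 3.4 needs no such condition, and it covers the balance-free case of constant $G$, where $q=0$.

**Remark 3.6.** The last term of each rate $r_t$ comes from two models with the same unsigned network law and the same fraction of negative edges. One of the two has constant $G$. These terms therefore also limit tests of the balance-free hypothesis.

## 4 An Example

Take $\rho=n^{-3/4}$, so that $d=n^{1/4}$. The table gives orders of magnitude derived from Section 3. The risks are worst-case relative mean squared errors for $1-w_n$.

| $s$ | Negative edges | Unbalanced triangles | Count ratio | Minimax |
|---|---|---|---|---|
| $n^{-1/4}$ | $n$ | $n^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
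| $n^{-1/2}$ | $n^{3/4}$ | $n^{1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $n^{-3/4}$ | $n^{1/2}$ | $1$ | $1$ | $n^{-1/4}$ |
| $n^{-1}$ | $n^{1/4}$ | $n^{-1/4}$ | $n^{1/4}$ | $n^{-1/4}$ |

In the first row, counting has the optimal constant. In the second, it has the optimal rate but not the optimal constant. In the last row, $\widehat w_n=1$ with probability tending to one, while $1-\widetilde w_n$ has relative error $O_p(n^{-1/8})$.

## 5 Discussions

The positive edges carry information about where triangles would close. This information remains useful after unbalanced triangles have disappeared from the data.

Our results are theoretical, and we report no numerical experiments. The least favorable graphons vary with $n$, and smoothness assumptions could lead to faster rates. The intervals in Theorem 3.1 are conservative and use $\rho$, $s$ and $\kappa$. We have not determined the exact constant when $md$ is bounded or when $s$ does not vanish.

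## References

- Abbe, E. and Boix-Adserà, E. (2018). An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.
- Bhattacharya, B. B., Bhowal, S., Das, K., Eslava, L. and Karmakar, S. (2025). Thresholds and fluctuations of submultiplexes in random multiplex networks. arXiv:2511.12326.
- Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.
- Bubeck, S., Ding, J., Eldan, R. and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49.
- Chatterjee, S. (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.
- Chen, X., Wang, Y. and Tang, W. (2024). Nonparametric inference for balance in signed networks. arXiv:2409.06172.
- Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Subgraph counting estimation for the $\beta$-model in sparse networks. arXiv:2607.05273.
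- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Janson, S. (1990). Poisson approximation for large deviations. *Random Structures Algorithms* 1.
- Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.
- Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51.
- Levin, K. and Levina, E. (2019). Bootstrapping networks with latent space structure. arXiv:1907.10821.
- Mao, C., Wu, Y. and Xu, J. (2026). Random geometric graphs with smooth kernels: sharp detection threshold and a spectral conjecture. arXiv:2602.14998.
- Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.
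- Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
- Sawaya, K. and Olhede, S. (2026). Dependencies in multiplex networks: a motif count approach. arXiv:2603.26225.
- Shang, E., Zhang, Y. and Tang, W. (2026). Inference for balance in dynamic signed networks. arXiv:2606.08786.
- Zhang, Y. and Xia, D. (2022). Edgeworth expansions for network moments. *Ann. Statist.* 50.

# Supplemental Material

## A Proof Sketch

**Upper bound.** The product of two bounded matrices has controlled nuclear norm. The closing matrix in (2) therefore needs to be accurate only in operator norm, where relative error $d^{-1/2}$ is attainable for every bounded graphon.

**Lower bound.** We give each node $k$ hidden signs, and let them affect edge presence with strength $\alpha$ and edge signs with strength $\beta$. For type 2 we take $k\asymp d$. Each coordinate is then too weak to recover, even given all the others. Together they change the unbalanced proportion by a relative amount of order $\beta d^{-1/2}$.

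**Exact constant.** We show that this model is close in total variation to one in which the sign of an edge depends directly on a centered count of common neighbors. The Fisher information of the second model is explicit.

Section B proves the main lemma. Sections C and D prove the results of Section 3, and Section E collects technical tools.

## B The Main Lemma

Let $F,G$ be symmetric with values in $(0,1]$, and let the $X_i$ be independent with any common law on $[0,1]$. Independently, draw $\sigma_1,\dots,\sigma_n$ uniformly from $\{-1,1\}^k$. For $\theta>0$, put
$$
K_{ij}=\sin\Big(\theta\sum_{a=1}^k\sigma_i^a\sigma_j^a\Big),\qquad
\tau=\mathbb E(K_{12}K_{23}K_{31}),\qquad \tau_4=\mathbb E(K_{12}K_{23}K_{34}K_{41}).
$$
For $|\alpha|,|\beta|\le1/8$, let $P_\beta$ be the law of $(X,A)$ in the signed graphon model with latent variables $(X_i,\sigma_i)$ and kernels
$$
F(1+\alpha K),\qquad G\Big(1+\frac{\beta K}{1+\alpha K}\Big).\tag{3}
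$$
The law of $(X,|A|)$ does not depend on $\beta$. Writing $g_e=sG_e$, we have $\mathrm{pr}(A_e=y\mid X,\sigma)=p_e(y)\{1+c_e(y)K_e\}$, where:

| $y$ | $p_e(y)$ | $c_e(y)$ |
|---|---|---|
| $-1$ | $\rho F_eg_e$ | $\alpha+\beta$ |
| $1$ | $\rho F_e(1-g_e)$ | $\alpha-\beta g_e/(1-g_e)$ |
| $0$ | $1-\rho F_e$ | $-\alpha\rho F_e/(1-\rho F_e)$ |

The variables $K_{12},K_{23},K_{31}$ are centered and pairwise independent, and they are jointly independent of $\sigma_1$. Hence, with $e$ running over the three pairs in $\{1,2,3\}$,
$$
\mathrm{pr}(A_e=y_e\text{ for all }e\mid X,\sigma_1)=\Big\{1+\tau\prod_ec_e(y_e)\Big\}\prod_ep_e(y_e).\tag{4}
$$
Likewise, the conditional probability of a triangle is $\rho^3F_{12}F_{23}F_{31}(1+\alpha^3\tau)$.

Fix an ordering of the pairs. For $e=\{i,j\}$, let $\mathcal Y_e$ be generated by $X$, $(|A_{e'}|)_{e'\ne e}$ and $(A_{e'})_{e'<e}$. With expectations under $P_\beta$, define
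$$
M_e=\mathbb E(K_e\mid\mathcal Y_e),\qquad \widehat H_e=\frac1n\sum_{l\ne i,j}F_{il}F_{jl},\qquad
\lambda=\frac{d\theta^2}{1-|\alpha|-|\beta|}\Big(\frac{\alpha^2}{1-\rho}+2s\beta^2\Big).
$$

**Lemma B.1.** *Assume $k\theta^2\le1/5$ and $\lambda\le1/2$.*

1. *$|\tau/(k\theta^3)-1|\le5k\theta^2/2$ and $0\le\tau_4\le k\theta^4$.*
2. *$\mathbb E(M_e^2\mid X)\le k^2\theta^2\lambda^2(\widehat H_e+2\lambda)/n$.*
3. *Let $Z_e\in[-1,1]$ be a function of $X$ and $(|A_{e'}|)_{e'\ne e}$. Under $Q$, draw $(X,|A|)$ as under $P_\beta$, and then make the edges negative independently with probabilities $g_e(1+\beta Z_e)$. Then*
$$
\mathrm{KL}(P_\beta\|Q)\le3\rho s\beta^2\sum_e\mathbb E\Big(\frac{M_e}{1+\alpha M_e}-Z_e\Big)^2 .
$$
4. *$\mathrm{KL}(P_\beta\|P_0)\le4m\beta^2k^2\theta^2\lambda^2$.*

*Proof of (1).* We have $K_{ij}=\operatorname{Im}\prod_a(\cos\theta+\mathrm i\,\sigma_i^a\sigma_j^a\sin\theta)$. So the Walsh characters diagonalize $K$. A character of odd degree $j$ has eigenvalue $(-1)^{(j-1)/2}\sin^j\theta\cos^{k-j}\theta$, and the other eigenvalues vanish.

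The squared eigenvalues sum to $\mathbb EK_{12}^2\le k\theta^2$. Every eigenvalue has modulus at most $\theta$, which gives the bound on $\tau_4$. Those of degree at least three have modulus at most $\theta^3$, so they contribute at most $k\theta^5$ in absolute value to $\tau$. The $k$ eigenvalues of degree one lie between $\theta\cos^k\theta\ge\theta(1-k\theta^2/2)$ and $\theta$. The bound on $\tau$ follows.

*Proof of (2).* Fix $X$ and put $z^a=\sigma_i^a\sigma_j^a$. The martingale decomposition of the centered variable $K_e$ has the form $K_e=\sum_az^af_a(z^1,\dots,z^{a-1})$ with $|f_a|\le\theta$.

Let $\mathcal G_a$ be generated by $X$, $(A_{e'})_{e'\ne e}$ and all coordinates of $\sigma$ except the $a$th. It contains $\mathcal Y_e$, and $f_a$ is $\mathcal G_a$-measurable. The triangle and Jensen inequalities give
$$
\|M_e\|_{L^2}\le\theta\sum_{a=1}^k\|\mathbb E(z^a\mid\mathcal G_a)\|_{L^2}.\tag{5}
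$$

Now also fix the coordinates other than $a$. The law of $A_{e'}$ then depends only on the product of the $a$th signs at its two ends. Flipping that product changes $K_{e'}$ by at most $2\theta$. Since $|c_{e'}(y)|\le|\alpha|+|\beta|$, the coefficient in Lemma E.1 satisfies
$$
\eta_{e'}\le\frac{\theta^2\sum_yp_{e'}(y)c_{e'}(y)^2}{1-|\alpha|-|\beta|}
=\frac{\theta^2\rho F_{e'}}{1-|\alpha|-|\beta|}\Big(\frac{\alpha^2}{1-\rho F_{e'}}+\frac{\beta^2g_{e'}}{1-g_{e'}}\Big)\le\frac{\lambda F_{e'}}n .
$$
Apply Lemma E.1 to the complete graph with $e$ removed, and take a union bound over paths from $i$ to $j$. Paths of length two contribute at most $\lambda^2\widehat H_e/n$. Longer paths contribute at most $\sum_{\ell\ge3}n^{\ell-1}(\lambda/n)^\ell\le2\lambda^3/n$. Substitution in (5) proves the claim.

*Proof of (3) and (4).* Given $(X,\sigma)$, the variable $A_e$ is independent of the other entries. Therefore
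$$
P_\beta(A_e=-1\mid\mathcal Y_e,A_e\ne0)=g_e\,\frac{1+(\alpha+\beta)M_e}{1+\alpha M_e}=g_e\Big(1+\frac{\beta M_e}{1+\alpha M_e}\Big).
$$
Reveal $(X,|A|)$ first and then the signs in order, and apply the chain rule. The divergence between Bernoulli laws with means $p$ and $p'$ is at most $(p-p')^2/\{p'(1-p')\}$. Here $p'=g_e(1+\beta Z_e)$ satisfies $p'(1-p')\ge49g_e/128$. Also $P_\beta(A_e\ne0\mid\mathcal Y_e)\le9\rho/8$. Since $144/49<3$, part (3) follows.

Taking $Z_e=0$ gives $Q=P_0$. Part (4) then follows from part (2), $\widehat H_e+2\lambda\le2$ and $1+\alpha M_e\ge7/8$. ∎

## C Proof of Theorem 3.1

### C.1 Upper Bounds

**Lemma C.1.** *Let $\vartheta$ be the target of (2), and put $d_j=np_j$, so that $d_1\le d_2\le d_3$. The raw version satisfies*
$$
\mathbb E(\widetilde\vartheta-\vartheta)^2\preceq\frac1n+\frac1{nd_1}+\frac1{d_1d_2d_3}.
$$
*The denoised version satisfies $|\widetilde\vartheta-\vartheta|\le Cd^{-1/2}+\Delta$, where*
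$$
\mathbb E\Delta^2\preceq\frac1n+\frac1{nd_1}+\frac1{nd_1d_2}.
$$

*Proof.* Clipping only reduces the error, so we ignore it. Put $\Pi_j=\mathbb E(B_j\mid X)$. Its entries are at most $p_j$, so $\|\Pi_j\|_F\le Np_j$. The average $\operatorname{tr}(\Pi_1\Pi_2\Pi_3)/(N^3p_1p_2p_3)$ has mean $\vartheta$. Its variance is at most $3/N$, because its summands lie in $[0,1]$ and are independent for disjoint triples.

Given $X$, two triangle indicators are independent unless they share an edge. Thus
$$
\mathrm{var}\{\operatorname{tr}(B_1B_2B_3)\mid X\}\le N^3p_1p_2p_3+N^4(p_1p_2p_3)^2\sum_jp_j^{-1},
$$
which proves the first claim.

For the second claim, put $E_j=B_j-\Pi_j$ and write
$$
\operatorname{tr}(B_1B_2\widehat\Pi)-\operatorname{tr}(\Pi_1\Pi_2\Pi_3)
=\operatorname{tr}(E_1\Pi_2\widehat\Pi)+\operatorname{tr}(\Pi_1E_2\widehat\Pi)+\operatorname{tr}(E_1E_2\widehat\Pi)+\operatorname{tr}\{\Pi_1\Pi_2(\widehat\Pi-\Pi_3)\}.
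$$
Condition on $X$ and $B_3$, and use $\|\widehat\Pi\|_F\le Np_3$. The first three terms are centered, with variances at most $N^4p_1p_2^2p_3^2$, $N^4p_1^2p_2p_3^2$ and $N^3p_1p_2p_3^2$. After normalization, they can be included in $\Delta$.

The last term is at most $\|\Pi_1\|_F\|\Pi_2\|_F\|\widehat\Pi-\Pi_3\|$ in absolute value. After normalization it is at most $\|\widehat\Pi-\Pi_3\|/(N\rho)$, which never exceeds $2$. It remains to show that $\|\widehat\Pi-\Pi_3\|\preceq\sqrt d$ with probability $1-O(1/n)$.

By Weyl's inequality, soft-thresholding $B_3'$ at level $\|B_3'-\Pi_3\|$ leaves singular values no larger than those of $\Pi_3$. This level is therefore feasible, and $\|\widehat\Pi-\Pi_3\|\le2\|B_3'-\Pi_3\|$.

Given $X$, the row sums of $B_3$ are independent with means at most $d/3$. By Chernoff's bound, each exceeds $2d$ with probability at most $e^{-d}$. The number of deleted rows thus has mean and variance at most $ne^{-d}\le1/\rho$. By Chebyshev's inequality, it exceeds $5/\rho$ with probability at most $d^2e^{-d}/n\le1/n$. The same holds for columns. When at most $10/\rho$ nodes are deleted, Lemma E.2 applies to the bipartite graph $B_3$ and gives $\|B_3'-\Pi_3\|\preceq\sqrt d$. ∎

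With our choice of versions, Lemma C.1 and clipping give $\mathbb E(\widetilde\vartheta_t-\vartheta_t)^2\preceq r_t^2$. They also give
$$
\mathbb E(\widetilde D-D)^2\preceq n^{-1}+d^{-3}\preceq r_t^2\qquad(t=2,3,4).
$$
Division is Lipschitz on $[0,1]\times[\kappa^3,1]$, so the upper bounds for $t=2,3,4$ follow from (1).

Since $s=m/d$, both $s^2r_3^2$ and $s^4r_4^2$ are $\preceq n^{-1}+d^{-3}\preceq r_2^2$. This gives the bounds for $w_n$ and $w_{n,1}$. Markov's inequality then gives intervals of the stated length.

### C.2 Lower Bounds

Suppose that two models in $\mathcal P$ have divergence at most $1/2$ and parameters differing by $\omega$. Their total variation distance is at most $1/2$, so Le Cam's two-point bound gives $\mathcal R\succeq\omega^2$. Moreover, an interval with coverage $0.95$ under both models contains both parameters with probability at least $0.4$. It therefore suffices to find such a pair for each term of $r_t^2$, truncated at one.

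Throughout, $F=1/2$, $g=s/4$, and $c>0$ is a small absolute constant.

**The last terms.** Use $P_\beta$ and $P_0$ with $G=1/4$. The kernels (3) lie in $[1/8,1]$. Put $x=\alpha+\beta$ and $y=\alpha-\beta g/(1-g)$. By (4),
$$
w_{n,t}(P_\beta)-w_{n,t}(P_0)=\binom3{t-1}g^{t-1}(1-g)^{4-t}\,\frac{\tau\,(x^{t-1}y^{4-t}-\alpha^3)}{1+\alpha^3\tau}.\tag{6}
$$
Take $\theta^2=1/(5k)$, so that $\tau\asymp k^{-1/2}$ by Lemma B.1(1). Choose the other parameters as follows.

| Type | $k$ | $8\alpha$ | $8\beta$ |
|---|---|---|---|
| 2 | $\lceil d\rceil$ | $1$ | $(1+md)^{-1/2}$ |
| 3 | $1$ | $d^{-1/2}$ | $(1+m)^{-1/2}$ |
| 4 | $1$ | $0$ | $(1+m)^{-1/2}$ |

In each row, $\lambda\le\frac83\theta^2(d\alpha^2+m\beta^2)\le1/60$ and $m\beta^2k\le1/32$. By Lemma B.1(4), the divergence is below $1/2$.

- For type 2, $\beta\le\alpha$ and $y\ge\alpha-\beta/7$, so $xy^2-\alpha^3\ge3\alpha^2\beta/7$. Hence (6) is $\succeq s\{d(1+md)\}^{-1/2}$. Since $x\ge y>0$, the parameters $w_{n,3}$ and $w_{n,4}$ also increase. So $w_n$ and $w_{n,1}$ move by at least as much as $w_{n,2}$.
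- For type 3, $\beta g/(1-g)\le2\sqrt s\,\alpha/7\le\alpha/4$. Also $\beta\ge\alpha/2$, because $1+m\le3d/2$. Thus $x^2y-\alpha^3\ge3\alpha\beta^2/4$, and (6) is $\succeq s^2d^{-1/2}(1+m)^{-1}$.
- For type 4, (6) is $\succeq s^3(1+m)^{-3/2}$.

**The terms $1/(nm)$ and $1/n$.** Consider three independent edges that are negative with probabilities $g_1,g_2,g_3\in[s/8,s/2]$. The derivatives in $g_1$ of the probabilities of types 2, 3 and 4 are
$$
1-2g_2-2g_3+3g_2g_3\ge3/16,\qquad g_2+g_3-3g_2g_3\succeq s,\qquad g_2g_3\succeq s^2 .
$$
First compare $G=1/4$ with $G=(1+\epsilon)/4$, where $\epsilon=c(1+nm)^{-1/2}$. The divergence is $O(nm\epsilon^2)$, and $w_{n,t}$ increases by $\succeq s^{t-1}\epsilon$ for each $t\ge2$.

Next let the latent variables be signs $\zeta_i$ with mean $\mu$, and put
$$
G_{ij}=\{1+\epsilon(\zeta_i+\zeta_j)\}/4.\tag{7}
$$
Take $\epsilon=1/4$, and compare $\mu=cn^{-1/2}$ with $\mu=0$. The divergence is at most $n\mu^2$, even if the $\zeta_i$ are observed. A monotone coupling shows that $w_{n,t}$ increases by $\succeq s^{t-1}n^{-1/2}$ for each $t\ge2$.

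In both comparisons all three parameters increase, so the bounds for type 2 carry over to $w_n$ and $w_{n,1}$.

**The term $1/(nm^2)$.** Use (7) with $\mu=0$, and compare $\epsilon=c(1+nm^2)^{-1/4}$ with $\epsilon=0$. Direct expansion gives
$$
w_{n,3}=3g^2\{1-g+(1-3g)\epsilon^2\},
$$
so the separation is $\succeq s^2(1+nm^2)^{-1/2}$. Put $\nu=\rho g/\{2(1-g)\}\le m/n$, and let $\zeta'$ be an independent copy of $\zeta$. The second moment of the likelihood ratio is
$$
\mathbb E\prod_{i<j}\{1+\nu\epsilon^2(\zeta_i+\zeta_j)(\zeta_i'+\zeta_j')\}
\le\mathbb E\exp\Big\{\nu\epsilon^2\sum_i\zeta_i'\sum_{j\ne i}(\zeta_i+\zeta_j)\Big\}\le\exp(2nm^2\epsilon^4).
$$
The last step conditions on $\zeta$ and uses $\cosh z\le e^{z^2/2}$. The divergence is thus at most $2c^4$. This completes the proof of Theorem 3.1. ∎

## D Proof of Proposition 3.3 and Theorem 3.4

Let $T$ be the number of triangles, and let $\bar T=\mathbb ET=\binom n3\rho^3D\asymp d^3$. Classifying pairs of triples by their overlap gives
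$$
\mathrm{var}(T)/\bar T^2\preceq n^{-1}+d^{-3}.\tag{8}
$$
Put $\widehat u=1-\widehat w_n$, and let $S$ be the number of unbalanced triangles minus $uT$. Then $\mathbb ES=0$, and $\widehat u-u=S/T$ when $T\ge1$. Uniformly on $\mathcal P$,
$$
v_1^2\preceq s^2/n,\qquad v_2^2\asymp s/(nd),\qquad v_3^2\asymp s/d^3.\tag{9}
$$

### D.1 Proof of Proposition 3.3

Let $w$ be one of the parameters and $\widehat w$ its count ratio. Given $|A|$, the signs are independent and identically distributed, so each triangle's indicator has mean $w$. Edge-disjoint triangles are independent. For two triangles sharing an edge, the covariance is the variance of their common conditional mean given that edge's sign, and so is nonnegative. With the Cauchy–Schwarz inequality, this gives
$$
\mathbb E(\widehat w-w)^2\ge w(1-w)\,\mathbb E\big(T^{-1};\,T\ge1\big)\ge w(1-w)\,\mathrm{pr}(T\ge1)^2/\bar T.\tag{10}
$$
By (8), $\mathrm{pr}(T\ge1)\ge\bar T^2/\mathbb ET^2$ is bounded away from zero, and it tends to one if $d\to\infty$. The proposition follows from (1). ∎

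### D.2 Proof of Theorem 3.4(a)

Expand $\mathbb ES^2$ over ordered pairs of triples. Disjoint triples contribute zero.

- There are $3\binom n3\binom{n-3}2$ pairs sharing one node. Each contributes $\rho^6D^2\int q^2$.
- There are $3\binom n3(n-3)$ pairs sharing two nodes. Given $X$ and the presence of both triangles, the product of their centered indicators has mean $sG_e+O(s^2)$, where $e$ is the shared edge. Each pair therefore contributes $\{1+O(s)\}\rho^5s\iint FGH^2$.
- Identical triples contribute $\bar Tu(1-u)$ in total, and $u=\{1+O(s)\}\,3s\iint FGH/D$.

Hence $\mathbb ES^2/\bar T^2\sim v^2$ uniformly on $\mathcal P$.

Fix $\epsilon\in(0,1)$ and let $\mathcal B=\{T<(1-\epsilon)^2\bar T\}$. The bounded differences inequality gives $\mathbb E(T\mid X)\ge(1-\epsilon)\bar T$ except with probability $e^{-c\epsilon^2n}$. Given $X$, apply Lemma E.3 with $\mathbb E(T\mid X)\asymp d^3$ and $\bar\Delta\preceq d^3+d^5/n\preceq d^4$. We obtain
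$$
\mathrm{pr}(\mathcal B)\le e^{-c\epsilon^2n}+e^{-c\epsilon^2d^2}=o(d^{-3}).
$$
Since $\widehat u^2\le\widehat u$, we have $\mathbb E\{(\widehat u-u)^2\mid X,|A|\}\le3s+9s^2$. Therefore
$$
\mathbb E(\widehat u-u)^2\le(1-\epsilon)^{-4}\,\mathbb ES^2/\bar T^2+o(s/d^3).
$$
Use (9), and let $n\to\infty$ and then $\epsilon\to0$. ∎

### D.3 Proof of Theorem 3.4(b)

By part (a), only the lower bound is needed. Shrink the center of $\mathcal U$ slightly toward the constant $1/2$. This gives a fixed pair $(F,G)$, each within $\delta/4$ of the center in supremum norm, with values in a compact subinterval of $(\kappa,1)$. The symbols $u,\phi,q,H,D,v,v_j$ now refer to this pair.

Fix $R>0$. All estimates below are uniform over $|h|\le R$, and constants may depend on $R$.

**Step 1: a one-parameter family.** Set
$$
\alpha=(md)^{-1/8},\qquad\theta=d^{-1/2},\qquad k=\lceil\alpha d\rceil .
$$
Then $\alpha\to0$ and $\alpha d\ge d^{3/4}\to\infty$. So $k\theta^2\to0$, and $\tau\sim k\theta^3\sim\alpha d^{-1/2}$. Define
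$$
\psi=\frac{3q}{nv},\qquad b=\frac6{ndDv},\qquad \gamma=\frac6{\alpha^2\tau d^3Dv}.
$$
We have $\int\psi=0$, and (9) gives
$$
\|\psi\|_\infty\preceq\frac s{nv}\preceq\sqrt{s\rho},\qquad\int\psi^2\le\frac1n,\qquad b\preceq(nm)^{-1/2},\qquad
\gamma\preceq\frac{1}{\alpha^{3}\sqrt{md}}=\alpha.\tag{11}
$$
All these bounds tend to zero. It also follows from (9) that
$$
sb\preceq v,\qquad s\gamma\alpha^2\tau\preceq v,\qquad sd^3(\gamma\alpha^2\tau)^2\preceq1.\tag{12}
$$

Let $P^h$ be the model of Section B in which $X_i$ has density $1+h\psi$, the kernel $G$ is replaced by $G(1+hbH)$, and $\beta=h\gamma$. Its kernels are uniformly within $o(1)$ of $F$ and $G$, and the density of $X_i$ tends uniformly to one. So $P^h$ corresponds to a member of $\mathcal U$ for large $n$. Since $\rho,s\to0$ and $|\beta|\preceq\alpha$, we have $\lambda\sim\alpha^2$.

**Step 2: the parameter along the family.** Let $\phi_h$ be the probability under $P^h$ that a triangle is unbalanced, given $X_1,X_2,X_3$. By (4), further conditioning on $\sigma_1$ does not change it.

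For a pattern with one negative edge, $\prod_ec_e(y_e)=\alpha^3+\alpha^2\beta\{1+O(s)\}$. For three negative edges the product is $\alpha^3+O(\alpha^2|\beta|)$. For independent signs, the probability of imbalance has derivative $1+O(s)$ in each $g_e$. Using (4) and (12), we get, uniformly in the latent positions,
$$
\phi_h-\phi=hs\sum_eG_e(bH_e+\gamma\alpha^2\tau)+o(v)=O(v).\tag{13}
$$
Let $u_h=1-w_n(P^h)$. With expectations taken under uniform $X_i$,
$$
u_h-u=\frac{\mathbb E\big[F_{12}F_{23}F_{31}(\phi_h-u)\prod_{i=1}^3\{1+h\psi(X_i)\}\big]}{\mathbb E\big[F_{12}F_{23}F_{31}\prod_{i=1}^3\{1+h\psi(X_i)\}\big]} .
$$
The denominator tends to $D$. In the numerator, write $\phi_h-u=(\phi-u)+(\phi_h-\phi)$. The terms containing $\phi-u$ and at least two factors $\psi$ are $O(s/n)=o(v)$, by (11). Hence
$$
\begin{aligned}
u_h-u&=h\Big\{3\int q\psi+\frac{3sb}D\iint FGH^2+\frac{3s\gamma\alpha^2\tau}D\iint FGH\Big\}+o(v)\\
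&=h\,\frac{v_1^2+v_2^2+v_3^2}v+o(v)=hv+o(v).
\end{aligned}\tag{14}
$$

By (11), (13) and (14), the function $q$ of the model $P^h$ equals $\{1+o(1)\}q+O(v+sn^{-1/2})$. Thus $v_1(P^h)=v_1+o(v)$. The integrals defining $v_2$ and $v_3$ change by factors $1+o(1)$. We conclude that
$$
v(P^h)\sim v.\tag{15}
$$

**Step 3: reduction to common neighbors.** For $e=\{i,j\}$, put
$$
L_e=\sum_{l\ne i,j}(|A_{il}|-\rho F_{il})(|A_{jl}|-\rho F_{jl}),\qquad J_e=\alpha^4\tau^2n\rho^2\widehat H_e .
$$
Let $Z_e$ be $\alpha^2\tau L_e$ clipped to $[-1,1]$. Note that $\kappa^2/3\le\widehat H_e\le1$.

Since $L_e$ is $\mathcal Y_e$-measurable,
$$
\mathbb E(M_eL_e\mid X)=\mathbb E(K_eL_e\mid X)=\alpha^2\tau n\rho^2\widehat H_e .
$$
The conditional second moment of $|A_{il}|-\rho F_{il}$ given $(X,\sigma)$ is affine in $K_{il}$, and $K_{il}$ and $K_{jl}$ are independent and centered. Separating diagonal and off-diagonal terms gives
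$$
\mathbb E(L_e^2\mid X)\le n\rho^2\widehat H_e+n^2\rho^4\alpha^4\tau_4=\{1+o(1)\}\,n\rho^2\widehat H_e,
$$
because $n\rho^2\tau_4\le\rho k\theta^2\to0$. Finally, Lemma B.1(2), together with $\lambda\sim\alpha^2$ and $\tau^2n\rho^2\sim k^2\theta^2/n$, gives
$$
\mathbb E(M_e^2\mid X)\le\{1+o(1)\}J_e .
$$
Expanding the square and using these three displays yields $\mathbb E\{(M_e-\alpha^2\tau L_e)^2\mid X\}=o(J_e)$. Since $|M_e|\le1$ and $\mathbb E(M_e\mid X)=0$, we obtain, uniformly in $X$,
$$
\mathbb E\{(M_e-Z_e)^2\mid X\}=o(J_e),\qquad\mathbb E(Z_e\mid X)=o(J_e^{1/2}),\qquad\mathbb E(Z_e^2\mid X)\le\{1+o(1)\}J_e.\tag{16}
$$

Under $Q^h$, draw $(X,|A|)$ as under $P^h$, and make the edges negative independently with probabilities
$$
\pi_e(h)=sG_e(1+hbH_e)(1+h\gamma Z_e).
$$
We have $|M_e/(1+\alpha M_e)-M_e|\le2\alpha|M_e|$. Hence Lemma B.1(3), (16) and (12) give
$$
\mathrm{KL}(P^h\|Q^h)=o\{sd^3(\gamma\alpha^2\tau)^2\}=o(1).\tag{17}
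$$

**Step 4: Fisher information.** Under $Q^h$, the conditional law of $|A|$ given $X$ does not depend on $h$. Neither does the function $Z_e$. So the Fisher information in $(X,A)$ is
$$
I(h)=n\int\frac{\psi^2}{1+h\psi}+\sum_e\mathbb E\,\frac{|A_e|\,\pi_e'(h)^2}{\pi_e(h)\{1-\pi_e(h)\}} .
$$
The first term is $\{1+o(1)\}v_1^2/v^2$. In the second term,
$$
\pi_e'=sG_e\{bH_e+\gamma Z_e(1+2hbH_e)\},\qquad \pi_e(1-\pi_e)\sim sG_e .
$$
Given $X$ and the other unsigned entries, $e$ is present with probability at most $(1+\alpha)\rho F_e$. By (16), the cross term between $bH_e$ and $\gamma Z_e$ has conditional mean $o(b^2H_e^2+\gamma^2J_e)$. The second term of $I(h)$ is therefore at most $1+o(1)$ times
$$
\rho s\sum_e\mathbb E\{F_eG_e(b^2H_e^2+\gamma^2J_e)\}
\sim\frac{nds\,b^2}2\iint FGH^2+\frac{sd^3(\gamma\alpha^2\tau)^2}2\iint FGH=\frac{v_2^2+v_3^2}{v^2}.
$$
Thus $\sup_{|h|\le R}I(h)\le1+o(1)$.

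**Step 5: conclusion.** Given an estimator $\check w$, let $\check h$ be $(1-\check w-u)/v$ clipped to $[-R,R]$. Lemma E.4 gives
$$
\sup_{|h|\le R}\mathbb E_{Q^h}(\check h-h)^2\ge\{1+o(1)+\pi^2/R^2\}^{-1}.
$$
The loss is at most $4R^2$. By (17) and Pinsker's inequality, the same bound holds under $P^h$, up to $o(1)$.

By (14), $|\check h-h|\le|\check w-w_n(P^h)|/v+o(1)$. By (15), $v$ may be replaced by $v(P^h)$. None of the error terms depends on $\check w$. Letting $n\to\infty$ and then $R\to\infty$ proves part (b). ∎

### D.4 Proof of Theorem 3.4(c)

Here $m\to0$ and $d^2/n\to0$. By (9), uniformly on $\mathcal P$,
$$
v^2\sim v_3^2\asymp s^2/(md^2).
$$
For constant graphons, the right side of (10) with $w=w_n$ is asymptotic to $v_3^2$. So the supremum in part (a) tends to one.

If $md\to0$, then $s^2r_2^2=o(v^2)$, and Theorem 3.1 gives the limit zero. By passing to subsequences, it remains to treat the case in which $md$ has a positive finite limit. Constants may now depend on that limit. We have $v\asymp sd^{-1/2}$, $s\asymp d^{-2}$ and $sd^3\to\infty$.

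Let $\widetilde u$ be the denoised version of $\widetilde w_{n,2}$. By Lemma C.1 and $w_{n,4}\le s^3$, there is a deterministic $B=Csd^{-1/2}$ such that
$$
|\widetilde u-u|\le B+\Delta,\qquad\mathbb E\Delta^2\preceq s^2\{(nm)^{-1}+d^{-3}+s^4\}=o(v^2).
$$
Let $u^*$ be $\widehat u$ clipped to $[\widetilde u-B,\widetilde u+B]$. Clipping is a contraction, and it moves $u$ by at most $\Delta$. Hence
$$
|u^*-u|\le\min(|\widehat u-u|,2B)+\Delta .
$$
Moreover,
$$
\mathbb E\min(|\widehat u-u|,2B)^2\le\mathbb E(\widehat u-u)^2-5B^2\,\mathrm{pr}(|\widehat u-u|>3B).
$$
By part (a) and $B\asymp v$, it suffices to bound the last probability away from zero, uniformly on $\mathcal P$.

The expected number of pairs of distinct triangles sharing an edge is $O(d^5/n)=o(\bar T)$. Together with (8), this shows that, with probability tending to one, $T\le2\bar T$ and at least $\bar T/4$ triangles share no edge with any other triangle.

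Condition on $X$, on such an unsigned network, and on the signs of all edges outside these isolated triangles. Then $S$ is a constant plus a sum of independent Bernoulli variables, with total variance $\asymp sd^3\to\infty$. The event $|\widehat u-u|\le3B$ confines $S$ to an interval of length $6BT\preceq(sd^3)^{1/2}$. By the Berry–Esseen theorem, its conditional probability is bounded away from one. The estimator $1-u^*$ therefore proves part (c). ∎

## E Technical Lemmas

The first lemma is a form of the information-percolation bound of Abbe and Boix-Adserà (2018) and Polyanskiy and Wu (2018). We include the channel-replacement proof because we need asymmetric channels and the constant one.

**Lemma E.1.** *Place independent uniform signs $\zeta_i$ on the nodes of a finite graph. For each edge $e=\{l,l'\}$, observe $Y_e$ with a positive mass function $p_e(\cdot\mid\zeta_l\zeta_{l'})$ on a finite set, independently given $\zeta$. Suppose that*
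$$
\eta_e=\sum_y\frac{\{p_e(y\mid1)-p_e(y\mid-1)\}^2}{4\min_zp_e(y\mid z)}\le1 .
$$
*Then $\mathbb E\{\mathbb E(\zeta_i\zeta_j\mid Y)^2\}$ is at most the probability that $i$ and $j$ are connected when each edge $e$ is retained independently with probability $\eta_e$.*

*Proof.* Replace the observations one at a time by erasure observations, which reveal $z=\zeta_l\zeta_{l'}$ with probability $\eta_e$ and reveal nothing otherwise. We show that no replacement decreases the quantity of interest.

Condition on all observations except the one at $e$. Let $\mu$ be the conditional mean of $z$, and write $\mathbb E(\zeta_i\zeta_j\mid z)=a_0+a_1(z-\mu)$. The quantity of interest is then $a_0^2+a_1^2\,\mathrm{var}\{\mathbb E(z\mid Y_e)\}$. Writing $p_e(y\mid z)=\bar p(y)\{1+zf(y)\}$, Bayes' formula gives
$$
\mathrm{var}\{\mathbb E(z\mid Y_e)\}=(1-\mu^2)^2\sum_y\frac{\bar p(y)f(y)^2}{1+\mu f(y)}\le(1-\mu^2)\eta_e .
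$$
The right side is the corresponding variance for the erasure observation.

After all replacements, the conditional mean of $\zeta_i\zeta_j$ is $\pm1$ if revealed edges connect $i$ to $j$, and it is zero otherwise. ∎

**Lemma E.2 (Le, Levina and Vershynin, 2017, Theorem 2.1 with $r=1$).** *Let $Y$ be the adjacency matrix of a graph on $n'$ nodes with independent edges, whose largest edge probability is $p$. With probability at least $1-1/n'$, the following holds. Whenever $Y'$ is obtained by deleting the edges at a set of at most $10/p$ nodes, and $Y'$ has maximum degree $d'$, we have $\|Y'-\mathbb EY\|\le C(\sqrt{n'p}+\sqrt{d'})$ for an absolute constant $C$.*

**Lemma E.3 (Janson, 1990).** *Let $T$ count the triangles in a graph with independent edges. Let $\bar\Delta$ be the expected number of ordered pairs of triangles, possibly equal, that share an edge. For $0<\epsilon<1$,*
$$
\mathrm{pr}\{T\le(1-\epsilon)\mathbb ET\}\le\exp\{-\epsilon^2(\mathbb ET)^2/(2\bar\Delta)\}.
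$$

**Lemma E.4 (van Trees inequality; Gill and Levit, 1995).** *Let $(Q^h)_{|h|\le R}$ have positive densities with respect to $Q^0$ that are continuously differentiable in $h$ with bounded derivatives. Let $I(h)$ be the Fisher information. Under the prior density $R^{-1}\cos^2\{\pi h/(2R)\}$, every estimator of $h$ has average squared error at least $\{\sup_hI(h)+\pi^2/R^2\}^{-1}$.*
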